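\documentclass{llncs}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,bm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\renewenvironment{proof}{\par\noindent{\bfseries Proof.}}{\hspace*{\fill}$\blacksquare$\par\vspace{5pt}}

\begin{document}

\title{On Pivot Rules for the Successive Shortest Path Algorithm: An Exponential Lower Bound for All Deterministic Monotone Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The Successive Shortest Path Algorithm repeatedly selects an excess node and a deficit node and sends as much flow as possible along a shortest path between them. Borgwardt and Morrison showed that it traces a circuit walk over a face of a pseudoflow polyhedron, so that the selection of the two nodes is a pivot rule. For uncapacitated transportation problems with $n$ nodes and generic costs, some sequence of at most $n-1$ selections always reaches the optimum. We ask whether a simple pivot rule can guarantee a polynomial number of steps, as it does for max flow problems.

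We show that no deterministic monotone rule can. Here, a rule is monotone if it keeps its choice when arcs that it has neither used nor chosen become more expensive. This class contains every deterministic rule that selects the nodes from the walk so far, with unlimited memory and computation. It also contains Dantzig's rule for all slack penalties chosen in this way. We give fixed supplies and demands such that each monotone rule, for suitable costs of polynomial encoding length, needs $2^{\Omega(n)}$ steps, even to ship all but $1/300$ of the supply.

The bound is tight up to the constant in the exponent, and it depends on the restriction to the face. Over the whole pseudoflow polyhedron, again for generic costs, a deterministic scheme that never reads the costs reaches the optimum in $O(n^3\log n)$ maximal steps along shortest paths and trivial circuits.
\end{abstract}

\section{Introduction}

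Many classical network flows algorithms leave a choice open in each iteration, and their running time depends on how it is made. The best-known example is the augmenting path algorithm for max flow problems. It can take exponentially many steps, but it becomes strongly polynomial if one always takes a path with the fewest arcs \cite{ek-72}. We study whether the Successive Shortest Path Algorithm (SSPA), its counterpart for min-cost flow problems, can be repaired in the same way.

We work with transportation problems. The network $G=(N,A)$ has $n$ nodes $N=L\mathbin{\dot\cup}T$ and $m$ arcs $A=L\times T$. Supply nodes $k\in L$ have $b_k>0$, demand nodes $\ell\in T$ have $b_\ell<0$, and the entries of $\bm b$ sum to zero. With the node-arc incidence matrix $A_G$, the problem is
\begin{equation}\label{TP}
\min\ \bm c^T\bm x\quad\text{s.t.}\quad A_G\bm x=\bm b,\quad \bm x\geq\bm 0.\tag{TP}
\end{equation}
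Every min-cost flow problem can be brought into this form by standard transformations \cite{amo-93}.

The SSPA is correct for any selection of an excess node and a deficit node in each iteration. Borgwardt and Morrison \cite{bm-23} gave this freedom a polyhedral meaning. They introduced pseudoflow polyhedra, in which slack variables measure excess and deficit, and proved that the SSPA performs a circuit walk over one of their faces. With a uniform penalty on the slack variables, Dantzig's rule selects a closest pair of nodes. With node-dependent penalties, it follows the order of a given run of the Hungarian Method. This suggests a search for penalties, or other pivot rules, that always give a short walk.

The known results do not decide whether this search can succeed. Zadeh \cite{z-73} showed that selecting a closest pair takes exponentially many steps in the worst case. Disser and Skutella \cite{ds-19} gave a related construction, and Brunsch et al.\ \cite{bcmrr-15} showed that such behavior disappears under random perturbations of the costs. These works use capacitated networks with one source and one sink, where there is no pair to select. In (\ref{TP}), the situation is different: a run with at most $n-1$ iterations exists (Proposition \ref{prop:two}), so no single instance is bad for all rules. The polynomial variants of Edmonds and Karp \cite{ek-72} and Orlin \cite{o-93} shorten the steps, and thus do not perform circuit walks. Circuit walks of strongly polynomial length exist in every polyhedron \cite{n-26}, but they need not be runs of the SSPA.

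In this work, we prove an exponential lower bound for all deterministic rules that satisfy a weak monotonicity condition. We are not aware of an earlier bound for such a class of selection rules on uncapacitated networks.

\subsection{Preliminaries}\label{sec:prelim}

We follow \cite{bm-23} for pseudoflow polyhedra and \cite{amo-93} for network flows. For a vector $\bm v$ on the nodes and a node set $S$, we write $v(S)=\sum_{i\in S}v_i$.

A \emph{pseudoflow} is a vector $\bm x\geq \bm 0$ on the arcs, and its \emph{excess} is $\bm e=\bm b-A_G\bm x$. We write $E=\{i:e_i>0\}$ and $D=\{i:e_i<0\}$, and call $e(E)$ the \emph{total excess}. A node $i$ is \emph{finished} if $e_i=0$.

\begin{definition}[Pseudoflow Polyhedron \cite{bm-23}]
The pseudoflow polyhedron of (\ref{TP}) is
\begin{equation}\label{pseudo}
\{(\bm x,\bm s^+,\bm s^-)\geq \bm 0:\ A_G\bm x-\bm s^++\bm s^-=\bm b\}.\tag{pseudo}
\end{equation}
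We denote by $F$ its face with $s^+_k=0$ for all $k\in L$ and $s^-_\ell=0$ for all $\ell\in T$.
\end{definition}

A point of $F$ is determined by $\bm x$, so we identify $F$ with the set of pseudoflows that exceed no supply and no demand.

The circuits of (\ref{pseudo}) are of three types \cite{bm-23}. A \emph{cycle circuit} sends flow around a cycle. A \emph{trivial circuit} changes $s_i^+$ and $s_i^-$ by the same amount. A \emph{path circuit} sends flow along a path from $i$ to $j$; at $i$ it decreases $s_i^-$ or increases $s_i^+$, and at $j$ it decreases $s_j^+$ or increases $s_j^-$. A \emph{circuit walk} is a sequence of steps of maximal feasible length along circuits.

The \emph{residual network} of $\bm x$ contains every arc $a$ with cost $c_a$ and infinite capacity. If $x_a>0$, it also contains the reverse of $a$, with cost $-c_a$ and capacity $x_a$. We call $\bm x$ \emph{extreme} if it has minimal cost among the pseudoflows with the same excess. We use two standard facts \cite[Chapter 9]{amo-93}. First, $\bm x$ is extreme if and only if its residual network has no negative cycle. In particular, every pseudoflow whose support is contained in that of an extreme pseudoflow is extreme. Second, sending any feasible amount along a shortest residual path keeps a pseudoflow extreme.

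We call $\bm c$ \emph{generic} if no cycle circuit has cost zero. Then the support of an extreme pseudoflow is a forest, and shortest paths in its residual network are unique. We always run the SSPA (Algorithm \ref{alg:sspa}) with generic costs, so Line 3 is its only choice. The run is a circuit walk in $F$. All points of this walk, including the inner points of the steps, are extreme, and a finished node stays finished.

\begin{algorithm}
\caption{Successive Shortest Path Algorithm for (\ref{TP})}\label{alg:sspa}
\begin{algorithmic}[1]
\STATE Set $\bm x=\bm 0$
\WHILE{$E\neq\emptyset$}
\STATE Select a pair $(k,\ell)\in E\times D$
\STATE Let $H_{k\ell}$ be the shortest path from $k$ to $\ell$ in the residual network
\STATE Let $\delta$ be the minimum of $e_k$, $-e_\ell$, and the residual capacities on $H_{k\ell}$
\STATE Send $\delta$ units along $H_{k\ell}$ and update $\bm x$, $E$, and $D$
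\ENDWHILE
\RETURN $\bm x$
\end{algorithmic}
\end{algorithm}

\subsection{Contributions and Outline}

Our main result is that every deterministic monotone pivot rule for the SSPA needs $2^{\Omega(n)}$ iterations on some transportation problem (Theorem \ref{thm:main}). The supplies and demands do not depend on the rule. The costs do, as they must.

In Section \ref{sec:rules}, we define monotone rules (Definition \ref{def:monotone}). They include all deterministic rules that ignore the costs of unused arcs, as well as the usual greedy rules (Lemma \ref{lem:score}). We then show that a monotone rule can be made to begin with steps along single arcs, while the costs of all other arcs can still be raised freely (Lemma \ref{lem:force}). Adversary arguments of this kind are familiar from priority algorithms \cite{bnr-03}.

In Section \ref{sec:lower}, we give supplies and demands for which every sufficiently long beginning of this kind can be turned into a trap (Theorem \ref{thm:trap}). There are costs for which it is extreme, but after which any continuation through extreme pseudoflows that keeps the finished nodes finished has exponentially many steps. This holds even if the continuation knows the costs and may shorten its steps. The doubling mechanism in the trap is a variant of those in \cite{z-73,ds-19}. The new difficulty is that it has to be built from whichever nodes the rule has chosen to finish. The main result follows, together with a lower bound for Dantzig's rule with adaptive penalties (Corollary \ref{cor:dantzig}).

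In Section \ref{sec:upper}, we show that the bound is tight up to the constant in the exponent, and that it fails without monotonicity (Proposition \ref{prop:two}). It also fails if the walk may leave the face $F$ (Theorem \ref{thm:whole}). We close with open questions in Section \ref{sec:conclusion}. In particular, we do not settle the case of randomized rules.

\section{Monotone Pivot Rules}\label{sec:rules}

We first define our class of rules and identify its main members. Then we study the walks that these rules can be forced to begin with.

\subsection{Formal Definition}

A \emph{pivot rule} is a deterministic function that selects the pair in Line 3 from $\bm b$, $\bm c$, and the previous iterations. We place no bound on its running time or memory. An arc is \emph{used} in an iteration if it or its reverse lies on the augmenting path. An iteration is \emph{simple} if, for every $(k,\ell)\in E\times D$, the path $H_{k\ell}$ is the single arc $(k,\ell)$. We require monotonicity only in simple iterations.

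\begin{definition}[Monotone Rule]\label{def:monotone}
A pivot rule is \emph{monotone} if the following holds for all $\bm b$, all generic costs $\bm c\leq\bm c'$, and all $\tau\geq 1$. Suppose that
\begin{enumerate}
\item the runs for $\bm c$ and $\bm c'$ agree in their first $\tau-1$ iterations,
\item iteration $\tau$ of the run for $\bm c$ is simple, and
\item $c'_a=c_a$ for each arc $a$ used in the first $\tau$ iterations of the run for $\bm c$.
\end{enumerate}
Then the rule selects the same pair in iteration $\tau$ of both runs.
\end{definition}

An arc that has not been used appears in the residual network only in its forward direction. In the situation of the definition, no residual path is therefore cheaper for $\bm c'$ than for $\bm c$. The selected arc remains a shortest path, and both runs take the same step.

The \emph{history} of an iteration consists of $\bm b$, the previous steps, and the costs of the arcs used so far. A \emph{scoring rule} derives three things from the history, in any deterministic way: a nonempty set of eligible pairs in $E\times D$, an order for breaking ties, and a function $\sigma_{k\ell}(d,r,\delta)$ for each eligible pair. This function is non-increasing in $d$ and $r$ and non-decreasing in $\delta$. The rule evaluates it at the cost $d$, the number of arcs $r$, and the step length $\delta$ of $H_{k\ell}$, and selects an eligible pair of highest score.

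\begin{lemma}\label{lem:score}
Every scoring rule is monotone.
\end{lemma}

\begin{proof}
In the situation of Definition \ref{def:monotone}, iteration $\tau$ has the same history in both runs. The pair selected for $\bm c$ has the same values $d,r,\delta$ for $\bm c'$. For any other pair, $d$ does not decrease. Since the iteration is simple for $\bm c$, the pair had the smallest possible value $r=1$ and the largest possible value $\delta=\min\{e_k,-e_\ell\}$. So its score does not increase, and the same pair is selected.
\end{proof}

With one eligible pair, we obtain every rule that depends on the history alone, such as least-index, first-in-first-out, or largest-excess selection. With the eligible pairs $\{k\}\times D$ and the score $-d$, we obtain the rules that select $k$ in such a way and send flow to a nearest deficit node.

The classical rules of circuit augmentation \cite{dhl-15}, applied to the steps available to the SSPA, are scoring rules, too. Let the slack variables of node $i$ have a cost $p_i$ that is determined by the history. Then the improvement per unit of flow is $g=p_k+p_\ell-d$. Dantzig's rule has the score $g$, steepest descent has the score $\max\{g,0\}/(r+2)$, and greatest improvement has the score $\delta\max\{g,0\}$.

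\subsection{Direct Walks}

A \emph{direct step} sends $\min\{e_k,-e_\ell\}$ units along an arc $(k,\ell)\in E\times D$. A \emph{direct walk} is a sequence of direct steps that starts at $\bm x=\bm 0$. Each of its steps finishes a node, so it has at most $n$ steps. In the following, isolated nodes count as trees.

\begin{lemma}\label{lem:forest}
The support of a pseudoflow reached by a direct walk is a forest. Each tree $K$ of this forest contains at most one unfinished node, and $e(K)=b(K)$.
\end{lemma}

\begin{proof}
The first two claims hold for $\bm x=\bm 0$. A direct step joins two unfinished nodes, which lie in different trees by induction. It merges these trees and finishes at least one of the two nodes. Finally, $e(K)=b(K)$ because no flow enters or leaves $K$.
\end{proof}

\begin{lemma}\label{lem:force}
Fix $\bm b$ and a monotone rule. There are a direct walk along arcs $a_1,a_2,\dots$ that ends with all nodes finished, and cost vectors $\bm c^1\leq\bm c^2\leq\dots$, such that the following holds for each step $\tau$ of the walk.
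\begin{enumerate}
\item The entries of $\bm c^\tau$ are distinct elements of $\{3^1,\dots,3^{\tau m}\}$.
\item For every generic $\bm c\geq\bm c^\tau$ that agrees with $\bm c^\tau$ on $a_1,\dots,a_\tau$, the run for $\bm c$ begins with the direct steps along $a_1,\dots,a_\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $a_1,\dots,a_{\tau-1}$ have been found, and that $E\neq\emptyset$ after these steps. We call all other arcs \emph{new}. Every arc in $E\times D$ is new, because each used arc has a finished endpoint. In $\bm c^\tau$, the arcs $a_1,\dots,a_{\tau-1}$ keep their costs from $\bm c^{\tau-1}$. The new arcs receive distinct costs $3^j$ with $(\tau-1)m<j\leq\tau m$, where the smallest exponents go to the arcs in $E\times D$.

A nonempty signed sum of distinct powers of three is not zero, so $\bm c^\tau$ is generic. By induction, the run for $\bm c^\tau$ begins with $a_1,\dots,a_{\tau-1}$. We show that its next iteration is simple.

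Let $(k,\ell)\in E\times D$, and let $H$ be a residual path from $k$ to $\ell$. Suppose first that all new arcs of $H$ lie in $E\times D$. By Lemma \ref{lem:forest}, $H$ can leave the tree of $k$ only at $k$. It then enters a tree at a deficit node. This tree has no excess node, so $H$ cannot leave it. Hence that deficit node is $\ell$, and $H$ is the arc $(k,\ell)$.

Any other path $H$ thus contains a new arc outside $E\times D$. Let $3^j$ be the largest cost of an arc used by $H$. This arc is new, so it is traversed forward, and $3^j\geq 3c^\tau_{k\ell}$. The cost of $H$ is at least $3^j-\sum_{i=1}^{j-1}3^i>3^j/2>c^\tau_{k\ell}$.

So iteration $\tau$ is simple, and the rule takes a direct step along some arc $a_\tau$. For $\bm c$ as in the second claim, the first $\tau-1$ iterations agree with those for $\bm c^\tau$ by induction. Iteration $\tau$ agrees by monotonicity.
\end{proof}

\section{An Exponential Lower Bound}\label{sec:lower}

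The constructions in \cite{z-73,ds-19} use numbers of exponentially different sizes. A rule could recognize such supplies and postpone the small ones. We therefore make all supplies nearly equal, and hide the small numbers in the net supply of groups of five nodes. There are too many possible groups for a direct walk to leave an unfinished node in each of them. We find suitable groups in Section \ref{sec:supplies}, connect them in Section \ref{sec:costs}, and bound the length of the remaining walk in Section \ref{sec:length}. We make no attempt to optimize the constants.

\subsection{Supplies and Demands}\label{sec:supplies}

Let $q\geq 24000$ be an integer, and set
\[
Q=80\cdot 4^q,\qquad h=\lfloor q/12000\rfloor-1.
\]
For each $j=1,\dots,q$, there are $15$ nodes of supply $2Q+4^j$ and $15$ nodes of supply $2Q-4^j$. There are $20q$ nodes of demand $3Q$. Thus $n=50q$, and total supply and total demand both equal $60qQ$. The deviations of the supplies from $2Q$ have absolute sum
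\begin{equation}\label{eq:small}
30\sum_{j=1}^q4^j<Q/2.
\end{equation}
This vector $\bm b$ is fixed for the rest of Section \ref{sec:lower}.

Take any direct walk that ends with all nodes finished, and let $\bar{\bm x}$ be its first point of total excess at most $qQ/2$. We call $\bar{\bm x}$ a \emph{stopping point}. Each step sends less than $3Q$ units, so the total excess $\Lambda$ of $\bar{\bm x}$ satisfies
\begin{equation}\label{eq:stop}
qQ/2-3Q<\Lambda\leq qQ/2.
\end{equation}

\begin{lemma}\label{lem:cut}
For each stopping point $\bar{\bm x}$, there are indices $j_0>\dots>j_h$, sets $X\subseteq L$ and $Y\subseteq T$ of finished nodes, and a set $S\subseteq N$ such that
\begin{enumerate}
\item $X$ consists of three nodes of supply $2Q+4^{j_i}$ and three nodes of supply $2Q-4^{j_i}$ for each $i=0,\dots,h$, and $|Y|=4(h+1)$,
\item $X\subseteq S$, $Y\cap S=\emptyset$, and no arc in the support of $\bar{\bm x}$ leaves $S$, and
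\item $b(S)\geq b(X)+qQ/5$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first count the trees in the support of $\bar{\bm x}$. Let a tree $K$ have $\alpha$ supply nodes and $\beta$ demand nodes. If $2\alpha=3\beta$, then $K$ has at least five nodes, so there are at most $10q$ such trees. Otherwise, $|b(K)|>Q/2$ by (\ref{eq:small}). By Lemma \ref{lem:forest}, the values $|b(K)|$ of all trees sum to $2\Lambda\leq qQ$, so there are at most $2q$ trees of the second kind. Hence at most $12q$ nodes are unfinished.

Call a node \emph{good} if it is finished and has degree at most $100$ in the forest. The forest has fewer than $50q$ arcs. So each of $L$ and $T$ contains fewer than $q/2$ nodes of degree above $100$, and at most $12.5q$ nodes that are not good.

Call an index $j$ \emph{usable} if each of the supplies $2Q+4^j$ and $2Q-4^j$ occurs at three or more good nodes. An index that is not usable accounts for at least $13$ supply nodes that are not good. So at least $q-12.5q/13=q/26\geq h+1$ indices are usable. We choose $j_0>\dots>j_h$ among them and form $X$ from good nodes.

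Let $\Gamma(\cdot)$ denote the set of neighbors in the forest. There are at least $7.5q$ good demand nodes, and $|\Gamma(X)|\leq 600(h+1)\leq q/20$. We can thus choose $Y$ as a set of $4(h+1)$ good demand nodes outside $\Gamma(X)$. Then $X\cap\Gamma(Y)=\emptyset$, too.

Let $S_0$ be the union of the trees that contain an excess node, so that $b(S_0)=\Lambda$. Define
\[
S=\bigl(S_0\cup X\cup\Gamma(X)\bigr)\setminus\bigl(Y\cup\Gamma(Y)\bigr).
\]
Then $X\subseteq S$ and $Y\cap S=\emptyset$. Let $(k,\ell)$ be an arc of the forest with $k\in S$. As $k\in S_0\cup X$, we have $\ell\in S_0\cup\Gamma(X)$. As $k\notin\Gamma(Y)$, we have $\ell\notin Y$. Since $\Gamma(Y)\subseteq L$, it follows that $\ell\in S$.

In the passage from $S_0$ to $S$, the net supply decreases only when a node of $\Gamma(X)$ is added or a node of $\Gamma(Y)$ is removed. There are at most $1000(h+1)\leq q/12$ such nodes, and each accounts for at most $3Q$. Further, $b(X)=12(h+1)Q\leq qQ/1000$. With (\ref{eq:stop}), we obtain
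\[
b(S)-b(X)\geq qQ/2-3Q-qQ/4-qQ/1000\geq qQ/5.
\]
This proves the last claim.
\end{proof}

\subsection{Costs}\label{sec:costs}

Fix a stopping point and sets $X,Y,S$ as in Lemma \ref{lem:cut}. We partition $X\cup Y$ into \emph{groups} $U_i$ and $V_i$ for the \emph{levels} $i=0,\dots,h$. The group $U_i$ contains the three nodes of $X$ of supply $2Q+4^{j_i}$, and $V_i$ contains the three of supply $2Q-4^{j_i}$. Each group also contains two nodes of $Y$. With $\mu_i=3\cdot4^{j_i}$, we have
\begin{equation}\label{eq:dominance}
b(U_i)=\mu_i,\qquad b(V_i)=-\mu_i,\qquad \mu_i>2\sum_{i'>i}\mu_{i'},\qquad 2\sum_{i=0}^h\mu_i<Q/10.
\end{equation}

We now define a set of \emph{special arcs} from $X$ to $Y$ and their costs $\hat{\bm c}$. Let $C=2^h$, $\gamma_1=-2^{h-1}$, and $\gamma_i=2^{h-i}$ for $i=2,\dots,h$. The six arcs inside each group are special and have cost $C$. For each $i=1,\dots,h$, there are four more special arcs, called \emph{links}, with the costs shown in Table \ref{tab:links}. A link $R\to R'$ is one arc from an arbitrary supply node of the group $R$ to an arbitrary demand node of the group $R'$.

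\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
link & cost & dual slack in Lemma \ref{lem:kinks}\\
\hline
$U_i\to U_{i-1}$ & $C+\gamma_i$ & $w_i-(w_{i-1}-\gamma_i)$\\
$U_i\to V_{i-1}$ & $C-\gamma_i$ & $w_i+(w_{i-1}-\gamma_i)$\\
$U_{i-1}\to V_i$ & $C-\gamma_i$ & $w_i+(w_{i-1}-\gamma_i)$\\
$V_{i-1}\to V_i$ & $C+\gamma_i$ & $w_i-(w_{i-1}-\gamma_i)$\\
\hline
\end{tabular}
\medskip
\caption{The links between levels $i-1$ and $i$.}\label{tab:links}
\end{table}

All special arcs leave $S$. Every other arc that leaves $S$ receives the cost $\Theta=2^{h+2}$, and all remaining arcs receive the cost $0$. Thus $\hat{\bm c}$ is an integer vector with entries in $[0,\Theta]$. By Lemma \ref{lem:cut}, it vanishes on the support of $\bar{\bm x}$.

Let $Z$ be the set of pseudoflows in $F$ that are supported on the special arcs. Suppose that a reward of $\theta$ is paid for each unit shipped. The largest possible profit is
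\[
W(\theta)=\max\{\theta\,\bm 1^T\bm y-\hat{\bm c}^T\bm y:\ \bm y\in Z\}.
\]
This function is convex and piecewise linear, and its slopes lie in $[0,b(X)]$.

\begin{lemma}\label{lem:kinks}
The function $W$ has at least $2^{h-1}-1$ breakpoints in the interval $(0,\Theta)$.
\end{lemma}

\begin{proof}
Let $\theta=C+2\omega$ with $\omega\in[2^{h-1},2^h]$, so that $0<\theta<\Theta$. Define
\[
w_0=-\omega,\qquad w_i=|w_{i-1}-\gamma_i|\quad\text{for } i=1,\dots,h.
\]
By induction, $0\leq w_i\leq 2^{h-i}$ for $i\geq1$. In particular, $|w_i|\leq\omega$ for all $i$. We compute $W(\theta)$ by giving complementary dual and primal solutions.

The dual program minimizes $\sum_{v\in X\cup Y}|b_v|\pi_v$ subject to $\bm\pi\geq\bm 0$ and $\pi_k+\pi_\ell\geq\theta-\hat c_{k\ell}$ for all special arcs $(k,\ell)$. Let $z(U_i)=w_i$ and $z(V_i)=-w_i$. In each group $R$, set $\pi_v=\omega+z(R)$ on the supply nodes and $\pi_v=\omega-z(R)$ on the demand nodes. Then $\bm\pi\geq\bm0$, and $\bm\pi$ vanishes on the supply nodes of $U_0$ and on the demand nodes of $V_0$.

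The constraint of a special arc from $R$ to $R'$ of cost $C+\gamma$ has slack $z(R)-z(R')+\gamma$. So the arcs inside the groups are tight, and the links have the slacks in Table \ref{tab:links}. By definition of $w_i$, these are non-negative. Moreover, one of the two links from $U_i$ to level $i-1$ is tight, and so is one of the two links from level $i-1$ to $V_i$.

Choose one such tight link for each group of level $i\geq1$, and call the group at its other end the parent. This arranges the groups in two trees with roots $U_0$ and $V_0$. Let $B(R)$ be the sum of $\bm b$ over $R$ and its descendants. By (\ref{eq:dominance}), $B(R)$ has the same sign as $b(R)$, and $|B(R)|<Q/10$.

For each group $R$ of level $i\geq1$, send $|B(R)|$ units along its chosen link. This link leaves $R$ if $B(R)>0$ and enters $R$ if $B(R)<0$. Taking the links of its children into account, the net outflow of $R$ is exactly $b(R)$. At the roots, set aside $B(U_0)$ units of the supply of one supply node of $U_0$, and $|B(V_0)|$ units of the demand of one demand node of $V_0$.

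A group has at most two children, so we have committed less than $3Q/10<|b_v|$ at each node $v$. In every group, the remaining supplies and the remaining demands have the same sum, and we ship them along the arcs inside the group. The result is a pseudoflow in $Z$ that uses only tight arcs. It exhausts the supply or demand of every node $v$ with $\pi_v>0$. By complementary slackness, $\bm\pi$ is optimal, and
\begin{equation}\label{eq:W}
W(C+2\omega)=\omega\sum_{v\in X\cup Y}|b_v|+2\sum_{i=0}^h\mu_iw_i.
\end{equation}

If $\omega$ is not an integer, then no $w_i$ is an integer, and so $w_{i-1}\neq\gamma_i$ for all $i$. Hence each $w_i$ is an affine function of $\omega$ with slope $\pm1$ between any two consecutive integers. Since $w_h$ stays in $[0,1]$, its slope changes sign at every integer strictly between $2^{h-1}$ and $2^h$. By (\ref{eq:dominance}), different sign patterns give different sums $\sum_i\pm\mu_i$. So the slope of (\ref{eq:W}) changes at each of these $2^{h-1}-1$ integers.
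\end{proof}

\subsection{Length of the Walk}\label{sec:length}

Many nodes may be unfinished at the stopping point, and the rule remains free to select among them. We show that all of these choices affect the cost only through a single number. For $\bm x\in F$, let $\lambda(\bm x)=b(S)-e(S)$ be the net flow out of $S$. For $\lambda\in\mathbb R$, define
\[
\Phi(\lambda)=\min\{\hat{\bm c}^T\bm y+\Theta\rho:\ \bm y\in Z,\ \rho\geq0,\ \bm 1^T\bm y+\rho\geq\lambda\}.
\]

\begin{lemma}\label{lem:value}
If $\bm x\in F$ is extreme for $\hat{\bm c}$ and all nodes of $X\cup Y$ are finished at $\bm x$, then $\hat{\bm c}^T\bm x=\Phi(\lambda(\bm x))$.
\end{lemma}

\begin{proof}
Write $\lambda=\lambda(\bm x)$. Let $\bm y$ be the restriction of $\bm x$ to the special arcs, and let $\rho$ be the total flow on the other arcs that leave $S$. Then $(\bm y,\rho)$ is feasible in the definition of $\Phi(\lambda)$, with value $\hat{\bm c}^T\bm x$. So $\hat{\bm c}^T\bm x\geq\Phi(\lambda)$.

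For the converse, call the amount that a node sends or receives in $\bm x$ its \emph{load}. As $\bm x$ is extreme, it suffices to find a pseudoflow with the same loads and cost at most $\Phi(\lambda)$. In $S$, the loads of the supply nodes minus those of the demand nodes sum to $\lambda$. Outside $S$, the same difference is $-\lambda$.

If $\lambda\leq0$, we ship the loads of all supply nodes of $S$ within $S$, and serve the remaining loads from the supply nodes outside $S$. This is possible because $A=L\times T$. No flow leaves $S$, so the cost is $0=\Phi(\lambda)$.

If $\lambda>0$, take an optimal $(\bm y,\rho)$ for $\Phi(\lambda)$. As the costs are non-negative, we may assume that $\bm 1^T\bm y+\rho=\lambda$. The nodes of $X\cup Y$ are finished, so $\bm y$ exceeds none of their loads. The supply nodes in $S$ have total load at least $\lambda$, and so do the demand nodes outside $S$. We can therefore ship $\rho$ further units from the former to the latter, at a cost of at most $\Theta$ each. The remaining loads balance within $S$ and within $N\setminus S$, and we ship them at cost $0$.
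\end{proof}

We can now bound the length of all continuations of a direct walk. The statement involves no pivot rule, and the segments in it need not be circuit steps.

\begin{theorem}\label{thm:trap}
For each stopping point $\bar{\bm x}$, there is an integer cost vector $\hat{\bm c}$ with entries in $[0,2^{h+2}]$ that vanishes on the support of $\bar{\bm x}$ and has the following property. Consider a polygonal path in $F$ from $\bar{\bm x}$ to a point of total excess at most $qQ/5$. Suppose that all of its points are extreme for $\hat{\bm c}$, and that the nodes finished at $\bar{\bm x}$ stay finished. Then the path has at least $2^{h-1}-1$ segments.
\end{theorem}

\begin{proof}
We take $\hat{\bm c}$ from Section \ref{sec:costs}. Dualizing the last constraint in the definition of $\Phi$ gives
\[
\Phi(\lambda)=\max_{0\leq\theta\leq\Theta}\bigl(\theta\lambda-W(\theta)\bigr).
\]
Let $\theta\in(0,\Theta)$ be a breakpoint of $W$, with one-sided slopes $\lambda^-<\lambda^+$. Then $\theta$ attains the maximum for all $\lambda\in[\lambda^-,\lambda^+]$, so $\Phi$ has slope $\theta$ on this interval. By Lemma \ref{lem:kinks}, $\Phi$ has at least $2^{h-1}-1$ different slopes on $[0,b(X)]$.

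No flow of $\bar{\bm x}$ leaves $S$, so $\lambda(\bar{\bm x})\leq0$. At the end of the path, $e(S)\leq qQ/5$, and Lemma \ref{lem:cut} gives $\lambda\geq b(X)$. The images of the segments under $\lambda$ are therefore intervals that cover $[0,b(X)]$.

Along a segment, both $\lambda(\bm x)$ and $\hat{\bm c}^T\bm x$ are affine. By Lemma \ref{lem:value}, $\Phi$ is affine on the image of the segment. So each slope of $\Phi$ on $[0,b(X)]$ requires a segment of its own.
\end{proof}

Together with Lemma \ref{lem:force}, this gives our main result.

\begin{theorem}\label{thm:main}
Let $n=50q$ for an integer $q\geq24000$. There is an integer vector $\bm b$, with $O(n)$ bits per entry, such that the following holds. For every deterministic monotone pivot rule, there are generic positive integer costs, with $O(n^3)$ bits per entry, for which the Successive Shortest Path Algorithm needs at least
\[
2^{\lfloor q/12000\rfloor-2}-1=2^{\Omega(n)}
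\]
iterations to reduce the total excess to at most $1/300$ of the total supply.
\end{theorem}

\begin{proof}
Take $\bm b$ from Section \ref{sec:supplies} and apply Lemma \ref{lem:force}. Let the resulting direct walk reach its stopping point $\bar{\bm x}$ after $\tau\leq n$ steps. With $\hat{\bm c}$ from Theorem \ref{thm:trap}, set
\[
\bm c=3^{nm+1}\hat{\bm c}+\bm c^\tau.
\]
The entries of $\bm c$ are positive integers with $O(nm)=O(n^3)$ bits. The $\bm c^\tau$-cost of a cycle circuit is nonzero and smaller than $3^{nm+1}$ in absolute value. Hence $\bm c$ is generic, and a cycle that is negative for $\hat{\bm c}$ is negative for $\bm c$. So every pseudoflow that is extreme for $\bm c$ is extreme for $\hat{\bm c}$.

We have $\bm c\geq\bm c^\tau$, with equality on $a_1,\dots,a_\tau$. By Lemma \ref{lem:force}, the run for $\bm c$ reaches $\bar{\bm x}$. By (\ref{eq:stop}), the total excess at this point is still larger than $qQ/5$, which is $1/300$ of the total supply. The rest of the run is a polygonal path in $F$ whose points are extreme for $\hat{\bm c}$, and on which finished nodes stay finished. Theorem \ref{thm:trap} gives the bound.
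\end{proof}

We return to the penalties of \cite{bm-23}. Consider circuit augmentation over (\ref{pseudo}) that starts at the vertex with $\bm x=\bm 0$ and uses Dantzig's rule, i.e., takes a feasible circuit of smallest cost. Let both slack variables of node $i$ have the cost $M+p_i$, where $M$ is sufficiently large compared to $\bm c$ and $\bm p$.

\begin{corollary}\label{cor:dantzig}
Suppose that the offsets $\bm p$ and an order for breaking ties are chosen anew before each step, as deterministic functions of the history. Then Dantzig's rule takes $2^{\Omega(n)}$ steps on some transportation problem with $n$ nodes, for each $n$ as in Theorem \ref{thm:main}.
\end{corollary}

\begin{proof}
At a point of $F$ with $E\neq\emptyset$, a feasible circuit of smallest cost decreases two slack variables, because $M$ is large. No trivial circuit of this kind is feasible in $F$. So the circuit sends flow from some $k\in E$ to some $\ell\in D$ along a shortest path, of cost $d$, and the pair maximizes $p_k+p_\ell-d$. The walk is thus a run of the SSPA with a scoring rule, and Lemma \ref{lem:score} and Theorem \ref{thm:main} apply.
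\end{proof}

\section{Short Walks}\label{sec:upper}

We now show that Theorem \ref{thm:main} has the right order of growth, and examine which of its restrictions are needed. We begin with two elementary bounds for the SSPA itself. Then we turn to shorter steps and to walks that leave $F$.

\subsection{Walks in the Face}

\begin{proposition}\label{prop:two}
Let $\bm c$ be generic.
\begin{enumerate}
\item The monotone rule that selects $k\in E$ and $\ell\in D$ of least index takes fewer than $n2^n$ iterations.
\item Given the support of the optimal flow, one can select the pairs such that the SSPA takes at most $n-1$ iterations.
\end{enumerate}
\end{proposition}

\begin{proof}
The least-index rule keeps a pair $(k,\ell)$ until one of its nodes is finished, so it uses fewer than $n$ pairs. Consider an iteration that finishes neither node. At the inner points of the step, the support is a forest that contains $H_{k\ell}$. At its end, an arc of $H_{k\ell}$ is emptied. So the tree $K$ of the new support that contains $k$ does not contain $\ell$, and $e(K)=b(K)$. While the pair is kept, $e(K)$ strictly decreases, so the same set $K$ does not arise again. Thus each pair is used at most $2^{n-2}+1$ times.

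For the second claim, let $\bm x^*$ be the optimal flow. We maintain that $\bm x$ equals $\bm x^*$ on some arcs and is zero on all others. Let $(k,\ell)$ be an arc at a leaf of the forest that supports $\bm x^*-\bm x$. Since $\bm e=A_G(\bm x^*-\bm x)$, we have $\min\{e_k,-e_\ell\}=x^*_{k\ell}$. Adding a small amount of flow on $(k,\ell)$ keeps the support inside that of $\bm x^*$, and so gives an extreme pseudoflow. Hence this arc is the shortest path from $k$ to $\ell$. Selecting $(k,\ell)$ sets $x_{k\ell}=x^*_{k\ell}$, and there are at most $n-1$ such arcs.
\end{proof}

For generic costs, the worst case of the best monotone rule is therefore $2^{\Theta(n)}$. The rule in the second claim solves the problem in advance, and by Theorem \ref{thm:main} it is not monotone.

The maximality of the steps is also needed. We recall the scaling method of Edmonds and Karp \cite{ek-72} for integer $\bm b$. Let $\Delta$ run through the powers of two from $2^{\lfloor\log_2\|\bm b\|_\infty\rfloor}$ down to $1$. As long as there are nodes with $e_k\geq\Delta$ and $e_\ell\leq-\Delta$, send exactly $\Delta$ units along $H_{k\ell}$. This is possible because all flow values are multiples of $\Delta$. When a value of $\Delta$ is reached, all excesses or all deficits are below $2\Delta$, so fewer than $2n$ augmentations use this value. The method thus finds the optimum with $O(n\log(2\|\bm b\|_\infty))$ augmentations. It learns about $\bm c$ only through the paths $H_{k\ell}$.

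\subsection{Walks that Leave the Face}

The SSPA uses one of the four circuits that belong to a path. The other three make it possible to reopen finished nodes. We call a deterministic scheme \emph{cost-oblivious} if it specifies each step from $\bm b$ and the previous points alone. It either names a trivial circuit, or names two nodes and the slack variable to be changed at each. In the second case, the step follows the shortest residual path from the first node to the second. All steps have maximal length. The scheme below simulates the scaling method, and we do not claim that it improves a fixed objective function.

\begin{theorem}\label{thm:whole}
There is a cost-oblivious scheme that, for every $\bm b$ and every generic $\bm c$, performs a circuit walk over (\ref{pseudo}) from the vertex with $\bm x=\bm 0$ to the optimal flow in $O(n^3\log n)$ steps. All pseudoflows on this walk are extreme.
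\end{theorem}

\begin{proof}
Let $J$ be the support of an extreme pseudoflow, and let $k\in L$ and $\ell\in T$. We first describe a closed walk of fewer than $3n$ steps, based at the starting vertex, that reveals the path $H_{k\ell}$ for this support.

Root each tree of $J$, where the tree that contains $k$ is rooted at $k$. For each node $v$ that is not a root, take a forward step along the arc between $v$ and its parent. If $v\in L$, decrease $s^-_v$ and increase $s^-$ at the parent. If $v\in T$, decrease $s^+_v$ and increase $s^+$ at the parent. None of the other steps changes the decreasing variable, so the step has length $|b_v|>0$. The support stays inside $J$. As in Proposition \ref{prop:two}, each of these arcs is therefore the shortest path between its endpoints.

The support now equals $J$, and $s^-_k=b_k$. Take the step from $k$ to $\ell$ that decreases $s_k^-$ and increases $s_\ell^-$. It reveals $H_{k\ell}$. Next, empty the arcs of the new support one at a time, using the path circuit along the reverse arc that increases a slack variable at both ends. A reverse arc is a shortest path, because there is no negative cycle. Finally, at most $n$ trivial circuits lead back to the starting vertex. This takes at most $(n-1)+1+(n-1)+n$ steps.

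We next replace $\bm b$ by a small integer vector, in the spirit of \cite{ft-87}. For each nonempty $K\subseteq N$, require $b'(K)\geq1$, $b'(K)=0$, or $b'(K)\leq-1$, according to the sign of $b(K)$. This system is satisfied by a positive multiple of $\bm b$, and its matrix has rank $n$, so it has a vertex. By Cramer's rule, a positive multiple $\bm b'$ of this vertex is integral with $\|\bm b'\|_\infty\leq n!$. For all $K$, the values $b'(K)$ and $b(K)$ have the same sign.

The scheme runs the scaling method for $\bm b'$ in its memory. It obtains each of the $O(n^2\log n)$ shortest paths from a closed walk as above, and so learns the support $J^*$ of the optimal flow for $\bm b'$.

Each tree $K$ of $J^*$ has $b'(K)=0$, and thus $b(K)=0$. So $A_G\bm x=\bm b$ has a unique solution supported in $J^*$. Its value on an arc is $b(K')$, where $K'$ is the part of the tree on the side of the tail. This value is positive because $b'(K')$ is. The solution is a flow with the support of an extreme pseudoflow, so it is optimal. The walk ends with the at most $n-1$ steps from Proposition \ref{prop:two}.
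\end{proof}

\section{Conclusion and Outlook}\label{sec:conclusion}

For max flow problems, a simple pivot rule turns the generic augmenting path algorithm into a strongly polynomial one. We have shown that no deterministic monotone rule does the same for the SSPA on transportation problems. In particular, Dantzig's rule cannot be made polynomial by slack penalties that are chosen deterministically from the history. The damage is done within the first $n$ iterations. After them, neither knowledge of the costs nor shorter steps help, as long as the walk stays extreme in $F$ and finished nodes stay finished.

The main open case is that of randomized rules. Theorem \ref{thm:main} gives an exponential expected number of iterations for any mixture of $2^{o(n)}$ monotone rules, by applying it to the most likely one. Our costs depend on the forest that the rule builds, however, and the argument does not cover unrestricted randomization. It also does not cover rules that react to an unused arc becoming more expensive, such as a selection by largest regret.

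Finally, Theorem \ref{thm:whole} shows that the circuits of the pseudoflow polyhedron that leave $F$ are enough to remove the obstruction. Our scheme uses them to simulate another algorithm. It would be interesting to find a simple rule without auxiliary memory that uses them to obtain a walk of polynomial length.

\end{document}
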